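# The Price of Node-Wise Adaptivity on Tree Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Adaptive Riemannian optimizers for tree tensor networks (TTNs) update each core from its own gradients and ignore the scale of those gradients. We determine the best regret that a deterministic method with these two properties can have on the TTN quotient manifold. The losses are adversarial, Lipschitz and geodesically convex. The iterates must stay in a small ball, and they compete with the points of a smaller ball. We assume that all bond dimensions are at least two and that some non-root core is not square. For every $\varepsilon>0$ and sufficiently small radii, the optimal regret after $K$ rounds lies between $K^{2/3-\varepsilon}$ and $K^{2/3+\varepsilon}$ for large $K$. If rounds with zero gradient are not counted, as in AdaGrad-type bounds, it is $K\exp(-\Theta(\sqrt{\log K}))$. On a product manifold, both quantities are $O(\sqrt K)$.**

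## 1 Introduction

Adaptive gradient methods give each block of parameters its own step size. Bécigneul and Ganea [1] carried this idea to Cartesian products of Riemannian manifolds. Their Riemannian AdaGrad (RADAGRAD) has regret $O(\sqrt K)$ on $K$ geodesically convex losses.

Orthogonal tree tensor networks form such a product, but their quotient by the gauge group [2] does not. Willner, Scharf, Uschmajew, Felser and Trenti [3] propose to adapt core by core on the quotient nevertheless, and they state an $O(\sqrt K)$ regret bound for RADAGRAD there. With a core-wise retraction, all five of their algorithms are *node-wise*: each core is computed from its own gradients. They are also *scale-free* in the sense of [4]: rescaling these gradients changes nothing. This raises the question of how good a method with these two properties can be.

Failures of particular update rules are known in related settings. Barakat et al. [5] and Soleymani, Farina and Jaillet [6] force linear regret on gradient descent by leading it around a loop with nonzero circulation. Such arguments steer a known rule, and leave open whether a different rule with more memory would succeed.

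In this paper, we bound the minimax regret over all deterministic node-wise scale-free methods that stay in a small ball, with no restriction on memory or regularity. The optimal exponent tends to $2/3$ as the radii shrink. The bound in [3] charges nothing for rounds with zero gradient, and under that convention the optimal regret is $K\exp(-\Theta(\sqrt{\log K}))$. Hence no method in the class satisfies a bound of that form, even with the exponent $1/2$ replaced by any exponent below one. We know of no earlier minimax result for this class.

The cause is a coupling between two cores. Whenever one of them moves, the direction in which the other should move changes slightly. Scale-freeness forces each core to have small regret by itself, so each has to keep up with every motion that the other can make. The lower bounds turn this into a conflict. The upper bounds resolve it as far as possible by moving on many scales at once. The argument in [3] overlooks the coupling, because it identifies the geodesics of the quotient with core-wise Grassmann geodesics. That identification fails for the formats considered here (Appendix A), and so does the stated regret bound (Appendix C).

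Sec. 2 fixes the setting and states the theorem, and Sec. 3 collects the tools. The lower bounds are proved in Sec. 4, and Sec. 5 constructs the algorithms. Sec. 6 lists open questions.

## 2 Preliminaries

### 2.1 Optimization on TTNs

We use the notation of [3]. A binary tree has node set $T$ and root $N$. An orthogonal TTN $\theta=(B^{(s)})_{s\in T}\in\mathcal T$ has cores $B^{(s)}\in\mathrm{St}(\chi_{s_L}\chi_{s_R},\chi_s)$ for $s\ne N$ and an unconstrained root core. Its contraction $\tau(\theta)$ is assumed to have rank $\chi_s$ across each link $s\neq N$. The gauge group $\mathcal G$ inserts orthogonal matrices on the links. The quotient map is $\pi:\mathcal T\to\mathcal M=\mathcal T/\mathcal G$, $\theta\mapsto[\theta]$, and $\tau$ descends to an embedding $\hat\tau$ of $\mathcal M$ [2].

The horizontal space $H_\theta$ consists of the variations with $(B^{(s)})^T\delta B^{(s)}=0$ for all $s\ne N$. Its orthogonal projector $\mathrm{Proj}^H_\theta$ acts core by core. The Frobenius product on $H_\theta$ defines the metric of $\mathcal M$, and we identify tangent vectors with their horizontal lifts. We write

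$$\Lambda(\theta,y)=(\Lambda_s(\theta,y))_{s\in T}=\mathrm{lift}_\theta\,\mathrm{Log}_{[\theta]}(y).$$

**Standing assumption.** All bond dimensions are at least two, and some non-root core is not square.

Fix a non-square non-root node $t$ closest to the root, and put $B=B^{(t)}$ and $\chi=\chi_t$. The cores strictly between $t$ and $N$ are orthogonal matrices. Contracting them into the root and unfolding along the link $t$ gives a matrix $C$ with $\chi$ rows and rank $\chi$. When all cores except $t$ and $N$ are fixed, $C$ is an isometric reparametrization of the root core, and

$$\tau(\theta)=\iota(BC)$$

for a linear isometry $\iota$. For $A\in\mathrm O(\chi)$, the pair $(BA,A^TC)$ is gauge equivalent to $(B,C)$.

### 2.2 Node-wise adaptive optimization

Fix any $\bar\theta\in\mathcal T$. Let $\mathcal B_R$ be the closed geodesic ball of radius $R$ around $y_0=[\bar\theta]$, and let $\mathcal N=\pi^{-1}(\mathcal B_R)$. Radii are always small enough for the balls to be compact and strongly convex. A loss is *admissible* if it is smooth, geodesically convex and 1-Lipschitz on $\mathcal B_R$.

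In round $k$, a method outputs $\theta_k$ and receives the lifted gradient $(G_k^{(s)})_{s\in T}$ of an admissible loss $f_k$ at $[\theta_k]$. For a radius $r\le R$, its regret is

$$\sum_k f_k([\theta_k])-\min_{y\in\mathcal B_r}\sum_kf_k(y).$$

We consider deterministic methods with three properties.

- **Node-wise:** $B_k^{(s)}$ is a function of $k$ and $G_1^{(s)},\dots,G_{k-1}^{(s)}$.
- **Scale-free:** this function is unchanged when these gradients are multiplied by a common positive number.
- **Feasible:** $[\theta_k]\in\mathcal B_R$ for all admissible sequences under consideration.

A method may depend on $K$, $r$, $R$ and $\bar\theta$. A round is *idle* if the whole gradient is zero. Let $\mathcal R_K$ be the infimum over such methods of the worst-case regret in $K$ rounds. Define $\mathcal R_K^*$ in the same way for sequences of any length with at most $K$ non-idle rounds.

**Theorem 1.** Let the standing assumption hold and let $\varepsilon>0$. There is $R_0>0$ such that for each $R\le R_0$ there is $r_0>0$ with the following property. For $0<r\le r_0$ and all sufficiently large $K$,

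$$K^{2/3-\varepsilon}\le\mathcal R_K\le K^{2/3+\varepsilon},\tag{a}$$

$$K e^{-3\sqrt{\log(1/r)\log K}}\le\mathcal R_K^*\le Ke^{-\frac12\sqrt{\log(1/r)\log K}}.\tag{b}$$

If a method ignores idle rounds, as AdaGrad does, they can be deleted. For such a method the lower bound in (b) already holds for sequences of $K$ rounds.

On a product manifold, RADAGRAD with node-wise projections has all three properties and regret $O(\sqrt K)$ in both senses [1]. On $\mathcal M$, the same rate is attainable without the node-wise restriction. Take exponential steps $-\frac R2G_k/(\sum_{i\le k}\|G_i\|^2)^{1/2}$ and project radially onto $\mathcal B_{R/2}$. For $r\le R/4$, convexity of the squared distance shows that this projection does not increase distances to points of $\mathcal B_r$. The usual AdaGrad argument then applies with the comparison inequality of [7].

## 3 Tools

### 3.1 Coupling between two cores

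Let $\mathbb E_y$ denote the mean over $y\in\mathcal B_r$, taken uniformly in normal coordinates at $y_0$. We assume $R\le1/4$, so that $\|\Lambda\|\le1/2$.

**Lemma 2.** There are $L\ge1$ and $c_0>0$, depending only on $\bar\theta$, such that the following hold for small $r\le R$, all $\theta,\theta'\in\mathcal N$ and all $y\in\mathcal B_r$.

1. $\|\Lambda(\theta,y)-\Lambda(\theta',y)\|\le L\|\theta-\theta'\|$.
2. If $\theta,\theta'$ differ only at the root, then $\|\Lambda_N(\theta,y)-\Lambda_N(\theta',y)\|\ge\frac12\|\theta-\theta'\|$.
3. There are $y_\pm\in\mathcal B_r$, independent of $\theta$, with $\|\Lambda_N(\theta,y_+)-\Lambda_N(\theta,y_-)\|\ge r$.
4. If $\{s,s'\}=\{t,N\}$ and $\theta,\theta'$ differ only at $s$, then
$$\mathbb E_y\|\Lambda_{s'}(\theta,y)-\Lambda_{s'}(\theta',y)\|\ge c_0r^2\|\theta-\theta'\|.$$

The proof is in Appendix A. On a product manifold, the left side of item 4 would vanish.

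### 3.2 From convex losses to node-wise regret

The function $\langle g,\mathrm{Log}_x(\cdot)\rangle$ need not be geodesically convex. Criscitiello and Boumal [8] discuss this obstacle and interpolate using the distance to a geodesic, which is convex in nonpositive curvature. Appendix B proves the following approximate substitute, which needs no sign of the curvature.

**Lemma 3.** Fix $p\in(0,1]$ and let $R$ be small enough, depending on $p$. Let $x,y\in\mathcal B_R$, $g\in T_x\mathcal M$ with $\|g\|\le1$, and $0<\delta\le1/2$. There is an admissible $f$ with

$$\operatorname{grad}f(x)=\tfrac{\delta^p}{11}g,\qquad f(x)-f(y)\ge\tfrac{\delta^p}{11}\big(\langle -g,\mathrm{Log}_xy\rangle-\delta\big).$$

An *input sequence* consists of tuples $u_k=(u_k^{(s)})_{s\in T}$ of matrices shaped like the cores. It has $K$ terms in case (a), and at most $K$ nonzero terms in case (b). We run a method on it by supplying $G_k=-\mathrm{Proj}^H_{\theta_k}u_k$. The path of each core then depends only on its own inputs, and is unchanged if they are rescaled.

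**Lemma 4.** Suppose that a method has worst-case regret $\mathcal R$, and put

$$\varrho=1+2K(11\mathcal R/K)^{1/(1+p)}.\tag{1}$$

For every input sequence, the iterates lie in $\mathcal N$. If the inputs of node $s$ have norm at most $\omega$ on an interval $I$ of rounds, and at most $\omega/K$ before $I$, then

$$\sum_{k\in I}\langle u_k^{(s)},\Lambda_s(\theta_k,y)\rangle\le\omega\varrho\qquad\text{for all }y\in\mathcal B_r.\tag{2}$$

*Proof.* First rescale so that $\|u_k\|\le1$. By induction on $k$, Lemma 3 gives admissible losses with gradients $\delta^pG_k/11$. We use the zero loss when $u_k=0$. By scale-freeness these losses produce the same iterates for all $\delta$ and $y$, and by feasibility the iterates lie in $\mathcal N$.

The sum $S=\sum_k\langle u_k,\Lambda(\theta_k,y)\rangle$ is at most $K$ and satisfies $11\mathcal R\ge\delta^p(S-\delta K)$. If $S>0$, taking $\delta=S/(2K)$ gives $S\le\varrho-1$.

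Now set the inputs after $I$ to zero. Multiply the inputs of $s$ by a factor tending to $1/\omega$ from below, and those of the other nodes by factors tending to zero. The iterates do not change, so the bound on $S$ holds for node $s$ alone. The rounds before $I$ contribute at least $-1$ to it. ∎

## 4 Lower bounds

Fix $p=\min\{\varepsilon,1/20\}$ and a method. We bound $\varrho$ from below. In this section $c(r)$ denotes positive constants independent of $K$ and of the method. A *random letter* for a core with $\nu$ entries is a uniformly chosen standard basis matrix with a uniform sign.

### 4.1 Counting all rounds

Divide the rounds into $\lfloor K/\ell\rfloor$ phases of length $\ell$, with $\ell$ chosen below. Let $\theta_k^\circ$ be the iterates for zero inputs. Write $\theta_k^\circ[C]$ and $\theta_k^\circ[B,C]$ for the result of replacing the root, or both the core $t$ and the root.

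**Steering the root.** Let $\sigma=(\sigma_j)$ be a sequence of signs. In phase $j$, give the root the input of norm $K^j$ in the direction of $\Lambda_N(\theta_k^\circ[C_k],y_{\sigma_j})$, where $C_k$ is the current root. Give it zero if this vector vanishes. Call the resulting path $C_k(\sigma)$. During phase $j$ it depends only on $\sigma_1,\dots,\sigma_j$.

Applying (2) to the run in which only the root receives inputs gives

$$\sum_{k\in\text{phase }j}\|\Lambda_N(\theta^\circ_k[C_k(\sigma)],y_{\sigma_j})\|\le\varrho.$$

Let $C_k^\pm$ be the paths for the two constant sign sequences. By items 1–3 of Lemma 2, summing over phase $j$,

$$\sum_k\|C_k(\sigma)-C_k^{\sigma_j}\|\le4\varrho,\qquad\sum_k\|C_k^+-C_k^-\|\ge\frac{r\ell-2\varrho}{L}.\tag{3}$$

**Testing the core $t$.** Give node $t$ independent random letters $u_k$. Its path $B_k$ does not depend on $\sigma$. Draw $y\in\mathcal B_r$ independently of the letters.

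We choose the signs one after another. Given $\sigma_1,\dots,\sigma_{j-1}$, let

$$S_j^\pm=\sum_{k\in\text{phase }j}\langle u_k,\Lambda_t(\theta_k^\circ[B_k,C_k(\sigma_1,\dots,\sigma_{j-1},\pm)],y)\rangle,$$

and let $\sigma_j$ select the larger sum. Every outcome is a valid input sequence, so (2) gives $\sum_j\max(S_j^+,S_j^-)\le\varrho$. Both $S_j^\pm$ are martingale sums and have mean zero. Hence

$$\tfrac12\sum_j\mathbb E|D_j|\le\varrho,\qquad D_j=S_j^+-S_j^-=\sum_k\langle u_k,F_k\rangle.\tag{4}$$

Here $F_k$ is the difference of the two values of $\Lambda_t$. It is determined by $y$ and the earlier letters, and $\|F_k\|\le1$.

By (3), replacing the two root paths in $F_k$ by $C_k^\pm$ changes $\sum_k\|F_k\|$ by at most $8L\varrho$. Since $B_k$ and $C_k^\pm$ do not depend on $y$, item 4 of Lemma 2 now gives

$$\mathbb E\sum_k\|F_k\|\ge c_0r^2\,\frac{r\ell-2\varrho}{L}-8L\varrho.$$

Choose $\ell$ to be a sufficiently large multiple of $\varrho$, depending on $r$ and rounded up. Then the right side is at least $c(r)\ell$. Consequently

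$$\mathbb ED_j^2=\nu^{-1}\sum_k\mathbb E\|F_k\|^2\ge c(r)\ell.$$

Azuma's inequality gives $\mathbb ED_j^4=O(\ell^2)$, so Hölder's inequality gives $\mathbb E|D_j|\ge c(r)\sqrt\ell$.

If $\ell>K$, then $\varrho\ge c(r)K$. Otherwise (4) yields $\varrho\ge c(r)K/\sqrt\varrho$. In both cases $\varrho\ge c(r)K^{2/3}$. By (1), $\mathcal R\ge c(r)K^{2/3-p/3}$ for large $K$. This proves the lower bound in (a).

### 4.2 Counting only non-idle rounds

**Removing the clock.** We first use a standard Ramsey-type limit. Let $K'=\lfloor K/2\rfloor$. A *word* is a sequence of at most $K'$ inputs, called letters, for one node.

For a word $w$ of length $j$, let $A_s(w;k_1,\dots,k_j;k)$ be the core $s$ in round $k$ when it receives the letters in rounds $k_1<\dots<k_j<k$, and zero otherwise. These cores lie in a compact set. Along a fixed free ultrafilter on $\mathbb N$, put

$$A_s(w)=\lim_{k_1}\cdots\lim_{k_j}\lim_kA_s(w;k_1,\dots,k_j;k).$$

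Take any interleaving of a word for $t$ and a word for $N$, with one letter per round and idle rounds in between. Pass to the iterated limit in the times of its letters. Each core converges to $A_s$ of the prefix that it has read. Membership in $\mathcal N$ and inequality (2) persist by continuity. We may therefore assume that **a core moves only when it reads a letter**, and that its state depends only on the word read so far.

**An extremal word.** Let $P>1$. The $P$-variation of a word is the maximum of $(\sum_i\|X_i-X_{i-1}\|^P)^{1/P}$ over subsequences $X_0,X_1,\dots$ of the states that it produces. Let $W<\infty$ be its supremum over all words for $t$ and for $N$.

By item 3 of Lemma 2, the initial state $\theta$ satisfies $\langle u,\Lambda_N(\theta,y)\rangle\ge r/2$ for some unit $u$ and some $y\in\mathcal B_r$. Giving the root $K'$ copies of $u$ shows that $K'(r/2-LW)\le\varrho$. If $\varrho>rK'/4$, the lower bound follows from (1). We may thus assume $W\ge r/(4L)$.

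Choose a word and states $X_0,\dots,X_m$ along it such that the increments $\Delta_i=\|X_i-X_{i-1}\|$ satisfy

$$V:=\Big(\sum_i\Delta_i^P\Big)^{1/P}\ge W/2.$$

Call this node the *leader* and the other one the *follower*. Let $\nu$ be the number of entries of the follower, and set

$$\mu=\frac{c_0r^2}{4\nu^{3/2}L}.$$

For a follower state $x$, let $F_i(x,y)$ be the follower's component of $\Lambda$ with the leader at $X_{i-1}$, minus the same with the leader at $X_i$. Lemma 2 gives $\mathbb E_y\|F_i(x,y)\|\ge c_0r^2\Delta_i$.

The follower's path does not depend on the interleaving. We may therefore choose the interleaving after seeing both that path and $y$.

**The total increment is small.** Give the follower $m$ independent random letters. Deliver the $i$-th while the leader is at $X_{i-1}$ or at $X_i$, whichever gives the larger term in (2). The conditional mean of this term is $\frac12\mathbb E_u|\langle u,F_i\rangle|\ge\|F_i\|/(2\nu)$. Averaging over $y$ gives

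$$\sum_i\Delta_i\le\frac{2\nu\varrho}{c_0r^2}\le\frac\varrho\mu.\tag{5}$$

**Probes.** A *probe* of size $h$ runs through the $\nu$ basis matrices $e$. For each of them it contains $h$ copies of $e$, then $2h$ copies of $-e$, then $h$ copies of $e$. It has $4\nu h$ letters, their sum is zero, and every $\pm he$ occurs as a partial sum.

Suppose that the follower starts a probe at $x$, and let $o$ be its largest distance from $x$ during the probe. Replacing its states by $x$ changes the probe's contribution to (2) by at most $4\nu hLo$. After this replacement, moving the leader from $X_{i-1}$ to $X_i$ when the partial sum is $S$ yields the contribution $\langle S,F_i(x,y)\rangle$. The best moment gives at least $h\|F_i(x,y)\|/\sqrt\nu$. Averaged over $y$, the true contribution is therefore at least

$$4\nu Lh(\mu\Delta_i-o).\tag{6}$$

**Repeating the probes.** Put

$$n=\lceil(4/\mu)^P\rceil,\qquad H=\frac{K'}{4\nu nK^{1/P}},\qquad h_i=\lfloor H(\Delta_i/V)^{P-1}\rfloor.$$

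Give the follower $n$ phases. Phase $j$ consists of probes of sizes $h_1,\dots,h_m$, with every letter multiplied by $K^j$. Hölder's inequality gives $\sum_ih_i\le Hm^{1/P}$, so this is a word of length at most $K'$.

Let $o_{j,i}$ be the value of $o$ for probe $i$ of phase $j$, and put $W_j=(\sum_io_{j,i}^P)^{1/P}$. The probes follow one another in time, so $\sum_jW_j^P\le W^P\le(2V)^P$. Hence some phase $j$ has $W_j\le\mu V/2$.

Hold the leader at $X_0$ until this phase, and let it make its $i$-th move during probe $i$. By (2) with $\omega=K^j$ and (6),

$$\mu\sum_ih_i\Delta_i-\sum_ih_io_{j,i}\le\varrho.$$

By (5), $\sum_ih_i\Delta_i\ge HV-\varrho/\mu$. By Hölder's inequality, $\sum_ih_io_{j,i}\le HW_j$. It follows that

$$\varrho\ge\tfrac14\mu HV\ge c(r)\,K^{1-1/P}(\mu/4)^P.$$

Taking $P=\sqrt{\log K/\log(4/\mu)}$ gives

$$\varrho\ge c(r)K\exp\big(-2\sqrt{\log(4/\mu)\log K}\big).$$

Finally, $\log(4/\mu)=2\log(1/r)+O(1)$ and $2\sqrt2(1+p)<3$. For small $r$ and large $K$, equation (1) gives the lower bound in (b).

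## 5 Algorithms

Both algorithms add up copies of projected online gradient descent (OGD) with geometrically decreasing amplitudes, in the spirit of chaining [9]. We use the standard OGD bound [10]. On the unit ball, with step size $\eta$ and gain vectors $v_k$, the regret on any interval is at most $2/\eta+\frac\eta2\sum\|v_k\|^2$.

### 5.1 Reduction to a tracking problem

Let $H_s$ be the $s$-component of $H_{\bar\theta}$. A *rule* maps vectors $v_1,v_2,\dots$ in the unit ball of a Euclidean space to points $x_k$ of norm at most $4r$, where $x_k$ depends only on $v_1,\dots,v_{k-1}$. Each node runs the rule in its own space $H_s$, and $x_k=(x_k^{(s)})_{s\in T}$ denotes the joint state.

**Lemma 5.** For sufficiently small $r$ there is $\kappa=O(r)$ with the following property. Suppose that a rule guarantees

$$\sum_{k\ge k_0}\langle v_k^{(s)},Z(x_k)-x_k^{(s)}\rangle\le E\tag{7}$$

for all inputs, all $s$ and $k_0$, and all maps $Z$ into $H_s$ with

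$$\|Z(0)\|\le r,\qquad\|Z(x)-Z(x')\|\le\kappa\max_{s'}\|x^{(s')}-x'^{(s')}\|.$$

Then some feasible node-wise scale-free method has regret at most $|T|E$.

*Proof.* Let $\psi(x)$ be obtained from $\bar\theta+x$ by replacing each non-root core with its polar factor. The method outputs $\theta_k=\psi(x_k)$, which is feasible for small $r$. With $u_k=-\mathrm{Proj}^H_{\bar\theta}G_k$, node $s$ uses

$$v_k^{(s)}=u_k^{(s)}/M_k^{(s)},\qquad M_k^{(s)}=\max_{i\le k}\|u_i^{(s)}\|,$$

where $0/0=0$. This is node-wise and scale-free.

The restriction $\Pi_x$ of $\mathrm{Proj}^H_{\psi(x)}$ to $H_{\bar\theta}$ is an isomorphism onto $H_{\psi(x)}$ that acts core by core. Put

$$Z_y(x)=x+\Pi_x^{-1}\Lambda(\psi(x),y).$$

Then $\|Z_y(0)\|\le r$ and $\mathrm DZ_{y_0}(0)=I-I=0$. By smoothness, $Z_y$ is $O(r)$-Lipschitz on the range of the rule, uniformly in $y\in\mathcal B_r$. Convexity gives

$$f_k([\theta_k])-f_k(y)\le\langle-G_k,\Lambda(\theta_k,y)\rangle=\sum_sM_k^{(s)}\langle v_k^{(s)},Z_y^{(s)}(x_k)-x_k^{(s)}\rangle.$$

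Each sequence $M_k^{(s)}$ is nondecreasing and at most one. Summation by parts and (7) finish the proof. ∎

We take $\kappa$ to be a fixed multiple of $r$. Both rules have the form

$$x_k^{(s)}=\sum_{j=0}^JA_j\,x_k^{(s),j},\qquad A_j=2rq^j,\quad q\le\tfrac12,$$

where every level $x^{(s),j}$ starts at zero and stays in the unit ball.

### 5.2 A rule that ignores idle rounds

Put

$$q=\frac1{\lfloor1/(5\kappa)\rfloor},\qquad J=\Big\lfloor\sqrt{\tfrac{\log K}{\log(1/q)}}\Big\rfloor-2,\qquad\delta=q^J,$$

and define integers $\ell_J=\delta^{-2}$ and $\ell_{j-1}=2\ell_j/(q\delta)$. Then $\ell_0\le q^{-(J+2)^2}\le K$. Level $j$ runs OGD with step size $1/(\delta\ell_j)$.

Idle rounds have no effect, so we delete them. For each $j$, cut the rounds from $k_0$ onward into consecutive intervals of length $\ell_j$, the last possibly shorter. These partitions are nested. Against any sequence in the unit ball that is constant on the $\ell_j$-intervals, level $j$ has regret at most

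$$\frac{2K}{\ell_j}\cdot2\delta\ell_j+\frac K{2\delta\ell_j}\le5\delta K.$$

During one $\ell_j$-interval, the levels $i\ge j$ move $x^{(s)}$ by at most $4A_j$. Level $j-d$ moves it by at most $A_{j-d}\ell_j/(\delta\ell_{j-d})\le2^{-d}A_j$. Hence $z_k=Z(x_k)$ moves by at most $5\kappa A_j\le A_{j+1}$. Also $\|z_k\|\le r+4\kappa r\le A_0$.

Let $z_k^{[j]}$ be the value of $z$ at the start of the current $\ell_j$-interval, and put $z^{[-1]}=0$. The sequence $z^{[j]}-z^{[j-1]}$ is constant on $\ell_j$-intervals and has norm at most $A_j$. We compare level $j$ with it. The remainder $z-z^{[J]}$ has norm at most $A_{J+1}$. Thus (7) holds with

$$E\le5\delta K\sum_jA_j+A_{J+1}K=O\Big(q^{-3}Ke^{-\sqrt{\log(1/q)\log K}}\Big).$$

Since $\log(1/q)=\log(1/r)-O(1)$, this proves the upper bound in (b).

### 5.3 A rule that counts rounds

With a clock, a level can ration its moves over time. Let $\gamma=\min\{\varepsilon,1/2\}$ and $\ell=\lceil K^{2/3}\rceil$. Divide time into *windows* of length $\ell$, padding with zero inputs to the next power of two in the number of windows. A *block* $I$ is a dyadic interval of $2^i$ windows, and its weight is $w(I)=2^{\gamma i}$.

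A set of rounds is *$n$-sparse* if its elements can be assigned to blocks containing them so that each block $I$ receives at most $nw(I)$ elements. The union of an $n$-sparse and an $n'$-sparse set is $(n+n')$-sparse.

**One level, with integer parameters $n$ and $m$.** Each block $I$ starts with $\lceil nw(I)\rceil$ tokens. Let $a_k$ be the number of blocks that contain round $k$ and still have tokens at its start. Round $k$ proceeds as follows.

1. Set $g_k=4^{-a_k}\ell/n$ and $h_k=1+g_k$. Add $v_k$ to an accumulator $S$, initially zero.
2. If $\|S\|\ge h_k$, *tick*. Replace $x$ by the projection of $x+S/(mh_k)$ onto the unit ball, and reset $S$ to zero. Remove a token from the smallest block containing $k$ that has one, if there is such a block.
3. At the end of a window, reset $S$ to zero.

When no token is available, a tick needs more than $\ell/n$ rounds, so there are at most $n$ such ticks per window. The set of all ticks is therefore $3n$-sparse.

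Suppose that $k_0$ is the first round of a window. Let $V(n)$ be the maximum of $\sum_{k\ge k_0}\langle v_k,z_k\rangle$ over sequences in the unit ball that change only after the rounds of an $n$-sparse set. Thus $0\le V(n)\le K$.

**Lemma 6.** There is $c_\gamma\ge1$ such that, if $n'\ge1$ and $n\ge30c_\gamma m^2n'$, the level satisfies

$$\sum_{k\ge k_0}\langle v_k,x_k\rangle\ge V(n')-\frac3mV(4n)-\frac{nK}\ell-\Big(\frac K\ell\Big)^\gamma\ell.$$

*Proof.* Let $\Theta$ be the sum of $h_k$ over the ticks $k\ge k_0$. Ticks and window ends form a $4n$-sparse set, and $\|S\|\ge h_k$ at each tick. Hence $\Theta\le V(4n)$.

We first show that, summing over the blocks that meet $[k_0,\infty)$,

$$\sum_Iw(I)\max_{k\in I}h_k\le c_\gamma\Big(\frac\Theta n+\frac K\ell+\Big(\frac K\ell\Big)^\gamma\frac\ell n\Big).\tag{8}$$

Let $a(I)$ count the blocks among $I$ and its ancestors that have tokens after the last round of $I$. Put $g(I)=4^{-a(I)}\ell/n$, so that $g_k\le g(I)$ for $k\in I$. Since $\sum_Iw(I)=O(K/\ell)$, it suffices to bound $\Sigma=\sum_Iw(I)g(I)$.

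If $I$ ends with tokens and has a parent, then $g(I)\le g(\text{parent})/4$. Each parent has two children of smaller weight, so these blocks contribute at most $\Sigma/2$. The top block contributes $O((K/\ell)^\gamma\ell/n)$.

If $I$ ends without tokens, assign it to the largest block $I'\supseteq I$ that loses its last token during $I$. All blocks from $I$ up to $I'$ are empty at the end of $I$. No larger block loses a token from the start of $I'$ until $I'$ is empty, and none becomes empty during $I$. Therefore $g(I)=4g_k$ for every tick $k$ paid by $I'$.

The blocks assigned to $I'$ all contain the round in which $I'$ becomes empty. Their total weight is thus $O_\gamma(w(I'))$. If $I'\subseteq[k_0,\infty)$, it pays at least $nw(I')$ ticks counted in $\Theta$. All such $I'$ together account for $O_\gamma(\Theta/n)$. Any other $I'$ contains $k_0$. There is at most one of each size, and they account for $O_\gamma((K/\ell)^\gamma\ell/n)$. This proves (8).

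Now let $z$ attain $V(n')$. Cut time after each change of $z$, each window end, and each round in which a block becomes empty. The cuts form an $(n'+2)$-sparse set. On each resulting piece, both $z$ and the threshold $h$ are constant.

Within a piece, the complete stretches from a reset to the next tick are OGD steps with step size $1/(mh)$ and gain vectors of norm at most $2h$. The incomplete first and last stretches have input sums of norm at most $3h$ and $h$. The regret against $z$ on the piece is therefore at most

$$10mh+\frac{2h}m\cdot\#\{\text{ticks in the piece}\}.$$

The sum of $h$ over all pieces is at most $n'+2$ times the left side of (8). Adding up, and using $10m(n'+2)c_\gamma\le n/m$ and $\Theta\le V(4n)$, proves the lemma. ∎

**Combining the levels.** Let $m\ge8$, $q=4/m$ and $b=\lceil180c_\gamma|T|\rceil m^2$. Level $j$ uses $n_j=b^{j+1}$, and $J$ is the largest index with $n_J\le\ell$. Put $n_j'=6|T|b^j$. Lemma 6 applies to $(n_j,n_j')$, and $4n_j\le n'_{j+1}$. Take $r$ so small that $\kappa\le1/m$.

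Let $x^{\le j}$ be the joint state formed from the levels $0,\dots,j$, with $x^{\le-1}=0$. Then

$$Z(x_k)=Z(0)+\sum_{j=0}^J\big(Z(x_k^{\le j})-Z(x_k^{\le j-1})\big).$$

The $j$-th difference has norm at most $A_j/m$. It changes only after a tick of some node on a level $i\le j$, and these ticks form an $n'_{j+1}$-sparse set. By Lemma 6, the left side of (7) is at most

$$rV(n_0')+\sum_{j=0}^J\big(A_{j+1}V(n'_{j+1})-A_jV(n_j')\big)+\sum_{j=0}^JA_j\Big(\frac{n_jK}\ell+\Big(\frac K\ell\Big)^\gamma\ell\Big).$$

The first sum telescopes, and $r\le A_0$. The products $A_jn_j$ grow by the factor $qb\ge2$, and $n_J\le\ell$. An arbitrary $k_0$ costs a further $O(\ell)$. Therefore

$$E=O\big(q^JK+(K/\ell)^\gamma\ell\big)=O_m\big(K^{1-2\beta/3}+K^{2/3+\gamma/3}\big),\qquad\beta=\frac{\log(m/4)}{\log b}.$$

As $m\to\infty$, we have $\beta\to1/2$. Fixing a large $m$ proves the upper bound in (a) and completes the proof of Theorem 1.

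## 6 Conclusion

On the TTN quotient, a deterministic method that stays in a small ball cannot be node-wise and scale-free and also have regret $O(\sqrt K)$. One truncating core and the root already cause the obstruction. If the method counts rounds, the optimal exponent approaches $2/3$ for small radii. If it ignores idle rounds, sublinear regret remains possible, but no power of $K$ can be saved.

These results concern adversarial sequences. They do not address independently sampled minibatches, and so do not conflict with the experiments in [3]. The rates for randomized methods, the exact exponent in (a) for fixed radii, and the constant in the exponent of (b) remain open.

## A Geodesics and coupling on the TTN quotient

Write $\operatorname{skew}X=(X-X^T)/2$. The curves $B(\lambda)$ below are the known sub-Riemannian geodesics of a Stiefel manifold [11]. We only need to identify the matrix $Q$.

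**Lemma 7.** Keep all cores except $t$ and $N$ fixed. Let $B^T\xi=0$, let $\eta$ have the shape of $C$, and put

$$Q=\operatorname{skew}(\eta C^T),\qquad\Xi=\xi B^T-B\xi^T+2BQB^T.$$

For small $\lambda$, the curve

$$B(\lambda)=e^{\lambda\Xi}Be^{-2\lambda Q},\qquad C(\lambda)=C+\lambda\eta$$

is the horizontal lift of the geodesic with initial velocity $(\xi,\eta)$.

*Proof.* We have $\Xi B=\xi+2BQ$ and $\Xi\xi=-B\xi^T\xi$. Hence $B'(\lambda)=e^{\lambda\Xi}\xi e^{-2\lambda Q}$ is horizontal, and

$$B''+2B'Q=-B\,B'^TB'.\tag{9}$$

A constant core satisfies (9) with any skew matrix in place of $Q$.

Write $B_s$ for the path of core $s$. Define $M_N=B_N'$ and $M_s=B_s'+B_sQ_s$ for $s\ne N$, with constant skew matrices $Q_s$. Pairing $M(0)$ with the gauge direction generated by a skew $\Omega$ on link $s$ gives $\langle Q_s,\Omega\rangle$ plus a term involving only the parent of $s$. We can thus choose the $Q_s$ from the root downward so that $M(0)$ annihilates all gauge directions. Since $(B\Omega,-\Omega C)$ is such a direction, $Q_t=\operatorname{skew}(\eta C^T)=Q$.

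In any variation through horizontal curves, $B_s^T\delta B_s$ is skew and $B_s^T\delta B_s'=-\delta B_s^TB_s'$ for $s\ne N$. With (9) and $B_N''=0$, this gives

$$\frac{d}{d\lambda}\sum_s\langle M_s,\delta B_s\rangle=\sum_s\langle B_s',\delta B_s'\rangle.$$

For a constant gauge variation the right side is zero. Thus $M(\lambda)$ annihilates the gauge directions for every $\lambda$.

A variation of the projected curve with fixed endpoints lifts to a horizontal variation whose endpoints move only in gauge directions. Integrating the last identity shows that the first variation of its energy vanishes. ∎

A horizontal Grassmann geodesic satisfies (9) with $Q=0$. The core $B(\lambda)$ therefore does not follow one when $\xi Q\ne0$. Such $(\xi,\eta)$ exist under the standing assumption, so [3, Theorem 1] does not hold for these formats.

**Proof of Lemma 2.** Item 1 follows from smoothness and compactness.

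The other items are gauge invariant, so we may assume that $\theta$ is within $R$ of $\bar\theta$. The map $\tau$ is linear and injective in each of the cores $t$ and $N$, uniformly near $\bar\theta$. Since $\|\tau(\theta)-\tau(\theta')\|=O(R)$, the point $\theta'$ in items 2 and 4 is within $O(R)$ of $\bar\theta$ as well.

At $(\bar\theta,y_0)$ we have $\mathrm D_\theta\Lambda=-\mathrm{lift}\circ\mathrm D\pi$ and $\mathrm D_y\Lambda=\mathrm{lift}$. Item 2 follows by continuity. So does item 3, with $y_\pm=\mathrm{Exp}_{y_0}(\pm re)$ for a unit root direction $e$.

For item 4, we claim the following: *for every nonzero tangent vector $\delta$ of the factor $s$, the function $y\mapsto\mathrm D_s\Lambda_{s'}(\bar\theta,y)[\delta]$ has a nonzero Taylor polynomial of degree two at $y_0$.*

Let $B_a$ be a Stiefel curve with $B_0=B$ and horizontal velocity $\zeta$ at $a=0$. Let $Y$ be close to $C$, and put $y=[B_a,Y]$. By Lemma 7 and the inverse function theorem, $\Lambda((B,C),y)=(\xi,\eta)$ is determined by

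$$(B(1)A,\,A^TC(1))=(B_a,Y),\qquad A\in\mathrm O(\chi)\text{ near }I.$$

At $a=0$ the solution is $\xi=0$, $\eta=Y-C$, $A=I$. Moreover,

$$B(1)=B+\xi\,\Phi(Q)+O(\|\xi\|^2),\qquad\Phi(Q)=\int_0^1e^{-2\lambda Q}\,d\lambda.$$

Differentiating in $a$ and taking the horizontal part gives

$$\partial_a\Lambda_t\big|_{a=0}=\zeta\,\Phi(\operatorname{skew}(YC^T))^{-1},\qquad\Phi(Q)^{-1}=I+Q+O(\|Q\|^2).\tag{10}$$

Suppose that the Taylor polynomial vanishes for a root direction $\delta C$. Differentiating (10) in $C$ at $Y=C$ gives $\zeta\operatorname{skew}(C\,\delta C^T)=0$ for all horizontal $\zeta$. As $B$ is not square, $\operatorname{skew}(C\,\delta C^T)=0$. A further derivative in $Y$ then gives $\operatorname{skew}(Y'\delta C^T)=0$ for every matrix $Y'$. Since $\chi\ge2$, this forces $\delta C=0$.

Now suppose that it vanishes for $\delta B=B\Omega+\zeta_0$, with $\Omega$ skew and $\zeta_0$ horizontal. Its value at $y_0$ is $-\Omega C$, so $\Omega=0$. Since $\Lambda$ is the horizontal gradient of $-\frac12d([\theta],y)^2$, symmetry of mixed derivatives gives

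$$\langle\mathrm D_B\Lambda_N[\zeta_0],\delta C\rangle=\langle\mathrm D_C\Lambda_t[\delta C],\zeta_0\rangle.$$

By (10), $\langle\zeta\operatorname{skew}(C\,\delta C^T),\zeta_0\rangle=0$ for all $\zeta$ and $\delta C$. As $C$ has full row rank, $\operatorname{skew}(C\,\delta C^T)$ ranges over all skew matrices. Hence $\zeta_0=0$, which proves the claim.

For small $R$, the claim and continuity show that $F(y)=\Lambda_{s'}(\theta,y)-\Lambda_{s'}(\theta',y)$ has a Taylor polynomial of degree two whose coefficients have norm at least $c\|\theta-\theta'\|$, with $c>0$ fixed. Its third derivatives are $O(\|\theta-\theta'\|)$. Equivalence of norms on polynomials of degree two gives

$$\mathbb E_y\|F\|\ge(c'r^2-O(r^3))\|\theta-\theta'\|.$$

This proves item 4. ∎

## B Convex losses with a prescribed gradient

**Proof of Lemma 3.** Use normal coordinates $z$ at $x$, and let $e$ be a unit vector whose axis contains $y$. Put

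$$w=z-\langle z,e\rangle e,\qquad q=\delta^2+|w|^2,\qquad\beta=\tfrac{1+p}2,$$

and define, with a constant $a$ chosen below,

$$11f=\delta^p\langle g,z\rangle+(1+a|z|^2)\,q^\beta.$$

Along a unit-speed geodesic in $\mathcal B_R$, let $b=|w'|\le|z'|\le2$. The Christoffel symbols $\Gamma_z$ are Lipschitz, vanish at $z=0$, and satisfy $\Gamma_z(e,e)=0$ on the axis. Hence

$$|z''|\le c_1(\sqrt q+|z|b),$$

with $c_1$ independent of $x$, $e$, $\delta$ and small $R$. Direct differentiation gives

$$|(q^\beta)'|\le2q^{\beta-1}\sqrt q\,b,\qquad(q^\beta)''\ge q^{\beta-1}\big(pb^2-2\sqrt q\,|z''|\big).$$

We also have $\delta^p\le q^{\beta-1}\sqrt q$. As $|z|$ is the distance from $x$, we have $|(|z|^2)'|\le2|z|$ and, for small $R$, $(|z|^2)''\ge1$. Provided that $a|z|^2\le1$, these estimates give

$$11f''\ge q^{\beta-1}\Big(pb^2+(a-5c_1)q-(5c_1+8a)|z|\sqrt q\,b\Big).$$

Choose $a=5c_1+1$, and then $R$ so small that $(5c_1+8a)R\le\sqrt p$. Since $|z|\le2R$, the bracket is nonnegative, so $f$ is convex. Also $|11f'|\le10+4aR\le11$.

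The gradient of $f$ at $x$ is $\delta^pg/11$. Since $w=0$ at $x$ and at $y$,

$$11(f(x)-f(y))=\delta^p\langle-g,\mathrm{Log}_xy\rangle-a\,d(x,y)^2\delta^{1+p},$$

and $a\,d(x,y)^2\le1$. ∎

## C Regret of unprojected RADAGRAD

The version of RADAGRAD in [3] has no projection, so Theorem 1 does not apply to it. Its analysis instead assumes a learning rate $\alpha\le\pi/2$ and bounded gradients (A1), the core-wise Grassmann exponential (A2), and a compact convex set that contains the iterates and the minimizer and on which the loss is convex (A3). For completeness, we treat it by a loop construction in the spirit of [5, 6]. A core that has received only zero gradients is left in place.

**Proposition 8.** For every sufficiently small $R$ there is $g_0>0$ with the following property. For $\alpha,g\in(0,g_0]$ and all large $K$, there are losses $f_k=\frac12\|\hat\tau(\cdot)-Y_k\|^2$, each geodesically convex on $\mathcal B_R$, for which RADAGRAD started at $\bar\theta$ satisfies (A1)–(A3) and has regret at least $g^2K/4$.

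*Proof.* The choice

$$Y_k=\tau(\theta_k)-\iota\big(BG^{(N)}+G^{(t)}(CC^T)^{-1}C\big)$$

produces any prescribed horizontal gradients $G^{(t)}$ and $G^{(N)}$, and zero gradients at the other cores. A core with a positive accumulator can be made to take any horizontal step of length $a<\alpha$. This multiplies its accumulator by $(1-a^2/\alpha^2)^{-1}$.

Fix a small $\beta>0$. During the first $\lfloor\beta K\rfloor$ rounds, let $B$ make its forced first step of length $\alpha$, return in two steps, and rest. Give the root gradients of norm $g$ along a fixed line, always moving it toward $\bar C$. It ends within $O(K^{-1/2})$ of $\bar C$.

Let $J$ generate rotations of the first two coordinates of $\mathbb R^\chi$. The remaining rounds consist of cycles. In each cycle the root follows chords of the circle $\varphi\mapsto e^{\varphi J}C$ through the angle $\beta$. All its gradients have norm $g$, except in a shortened last step. A cycle takes at least $c\sqrt K$ rounds, with $c>0$ independent of $K$.

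Meanwhile $B$ traverses a closed loop. Take a unit vector orthogonal to its columns, and move it around a spherical triangle of area $\beta$ and perimeter $O(\sqrt\beta)$ in the span of this vector and the first two columns. The sides are Grassmann geodesics, along which those two columns are parallel transported. By Gauss–Bonnet, a suitable orientation takes $B$ to $Be^{-\beta J}$. Thus every cycle restores $BC$.

The steps of $B$ in the cycles have length $O(K^{-1/2})$, so its accumulator grows by a bounded factor. If its first gradient is small enough, all its gradients have norm at most $\beta$.

Let $\theta^\circ=(\bar B,\ \bar C+gJ\bar C/\|J\bar C\|)$. In all but $O(\beta K)$ rounds, we have $f_k([\theta_k])\ge g^2/2$ and $Y_k=\tau(\theta^\circ)+O(\sqrt\beta)$. The regret against $\theta^\circ$ is therefore at least $(g^2/2-O(\beta))K\ge g^2K/4$ for small $\beta$.

Finally, all $\tau(\theta_k)$ and $Y_k$ lie within $O(\alpha+g+\sqrt\beta)$ of $\tau(\bar\theta)$. The minimizer is a point of the embedded manifold closest to the mean of the $Y_k$, so it lies in $\mathcal B_R$, as do the iterates. On this ball, the Hessian of each $f_k$ is close to the positive definite form $\|\mathrm D\hat\tau(y_0)[\cdot]\|^2$. This verifies the assumptions. ∎
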